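\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\sM}{\mathsf M}
\newcommand{\sT}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
{\Large\textbf{\textsc{Optimal Regularity and Entropy Decay for Inhomogeneous Isotropic Diffusions with a Measurable, Uniformly Elliptic Coefficient}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.}
We study diffusions on $\R^d$ with generator $a(t,x)\Delta$, where the scalar $a$ is only measurable and $1\le a\le K$. For every $d$ and every $K>1$ we find the exact regularity exponent $\beta\in(0,2)$ of strong solutions of $\partial_tU=a\Delta U$. It is determined by Barenblatt's anomalous exponent for elasto-plastic filtration. For two orbits starting at finite quadratic Wasserstein distance, the worst possible relative entropy at time $t$ is then of order $1/t$, $(\log t)/t$ or $t^{-\beta}$, according as $K$ is below, at or above an explicit threshold. This threshold is finite exactly when $d\ge2$. An orbit with compactly supported initial law approaches the fundamental solution issued from its barycenter at the optimal rate $t^{-\beta}$. In dimension one, $\beta-1$ is the optimal exponent in Nash's theorem for equations in divergence form.

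\bigskip
\noindent\textbf{R\'esum\'e.}
Pour les diffusions de g\'en\'erateur $a(t,x)\Delta$, o\`u $a$ est un scalaire mesurable compris entre $1$ et $K$, nous d\'eterminons en toute dimension l'exposant de r\'egularit\'e optimal. Nous en d\'eduisons la vitesse optimale de d\'ecroissance de l'entropie relative de deux orbites issues de lois \`a distance de Wasserstein quadratique finie.

\tableofcontents

\section{Introduction}

\subsection{Two Orbits and a Rough Coefficient}

The relative entropy of two probability measures on $\R^d$ is
\[
H(\mu|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu ,
\]
with the value $+\infty$ unless $\mu\ll\nu$. If $g=d\mu/d\nu-1$, Pinsker's inequality and the bound $\log(1+g)\le g$ give
\begin{equation}\label{pinsker}
\tfrac12\|g\|_{L^1(\nu)}^2\le H(\mu|\nu)\le\|g\|_{L^2(\nu)}^2 .
\end{equation}

A Fokker--Planck equation with time-dependent coefficients usually has no equilibrium, but $H(\mu_t|\nu_t)$ still decreases along any two of its orbits. Collet and Malrieu \cite{CM} asked when it tends to zero, and how fast. Under a time-dependent Bakry--\'Emery criterion they answered by means of logarithmic Sobolev inequalities, and found the rate $1/t$ in zero curvature. They also suggested that, far beyond the heat equation, the fundamental solution should describe the intermediate asymptotics of the other orbits.

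Their criterion involves two space derivatives and one time derivative of the diffusion coefficient. We take up both questions when only the size of this coefficient is known. We consider
\begin{equation}\label{fp}
dX_t=\sqrt{2a(t,X_t)}\,dB_t,\qquad \partial_t\mu_t=\Delta(a\mu_t),
\end{equation}
where $K>1$ is fixed and $a$ is \emph{admissible}, which means that it is a scalar Borel function with $1\le a\le K$. The laws $\mu_t$ need not even have densities \cite{FK}. By duality and scaling, the speed at which they merge is tied to the regularity of solutions of
\begin{equation}\label{pde}
\partial_tU=a(t,x)\,\Delta U .
\end{equation}
The theorem of Krylov and Safonov \cite{KS} provides some H\"older exponent for \eqref{pde}. To obtain the exact rate, we have to find the best one.

\subsection{The Anomalous Exponent}

Let $z_1(\beta)$ and $z_2(\beta)$ be the positive zeros of Kummer's and of Tricomi's confluent hypergeometric function with parameters $(-\beta/2,d/2)$. We shall see that the equation
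\begin{equation}\label{beta}
z_1(\beta)=K\,z_2(\beta),\qquad (2-d)_+<\beta<2,
\end{equation}
has a unique solution $\beta=\beta(d,K)$, which decreases with $K$. It equals $1$ at $K_d=z_1(1)/z_2(1)$ when $d\ge2$, and we set $K_1=\infty$. For orientation, $K_2\approx8.1$ and $K_3\approx4.5$. Define, for $0<r\le1$ and $z>0$,
\begin{equation}\label{moduli}
\omega(r)=\begin{cases}r\\ r\sqrt{\log(e/r)}\\ r^\beta\end{cases}
\qquad
\Omega(z)=\begin{cases}z&\quad\text{if }K<K_d\quad(\beta>1),\\ z\log(e+1/z)&\quad\text{if }K=K_d\quad(\beta=1),\\ z^\beta+z&\quad\text{if }K>K_d\quad(\beta<1),\end{cases}
\end{equation}
and $\Omega(0)=0$. We prove the following for all admissible $a$, with constants depending only on $d$ and $K$.
\begin{itemize}
\item Strong solutions of \eqref{pde} are locally of class $C^{\beta}$ in the parabolic sense, this being the Zygmund class when $\beta=1$. Their modulus of continuity is $\omega$ (Theorem~\ref{reg}).
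\item Any two orbits of \eqref{fp} satisfy $H(\mu_t|\nu_t)\le C\,\Omega\big(W_2^2(\mu_0,\nu_0)/t\big)$, where $W_2$ is the quadratic Wasserstein distance (Theorem~\ref{ent}).
\item If $\mu_0$ has compact support and $\nu_0$ is the Dirac mass at its barycenter, then $H(\mu_t|\nu_t)$ decays at least like $t^{-\beta}$ (Theorem~\ref{asy}).
\item For $d=1$, weak solutions of $\partial_tu=\partial_x(a\,\partial_xu)$ are H\"older continuous with exponent $\beta-1$ (Corollary~\ref{nash}).
\end{itemize}
Each statement is optimal over the class of admissible coefficients, including the logarithms. In particular, a uniform Lipschitz estimate in space holds if and only if $K<K_d$. The same is true of the inequality $H\le CW_2^2/t$, which is usually derived from a curvature bound \cite{BGL}. We do not treat matrix-valued coefficients, or the divergence form in dimension $d\ge2$.

Two known self-similar solutions enter the proof. The first solves Barenblatt's equation $\partial_s\Psi=\max(\Delta\Psi,K\Delta\Psi)$ and decays like $s^{-\gamma/2}$ with an anomalous exponent $\gamma$; see \cite{B,KPV}, and \cite{AT} for general fully nonlinear equations. Solutions of this kind are known to bound the probability that a controlled martingale ends in a small ball \cite{McN,AZ,K16}. The second is a backward self-similar solution of a two-phase heat equation. Solutions of that kind were used by Caffarelli and Stefanelli \cite{CS} to disprove $C^{2,1}$ regularity for fully nonlinear parabolic equations.

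Our starting observation is that $|\Delta U|$ is a subsolution of the Fokker--Planck equation. Consequently
\[
t\longmapsto\int|\Delta U(t,x)|\,\Psi(t_0-t,x-x_0)\,dx
\]
is nonincreasing for smooth decaying solutions of \eqref{pde}, whatever $a$ is. This yields regularity of order $\gamma-d+2$. An explicit transformation between the two self-similar solutions shows that this number is exactly the homogeneity of the second one. At $K=K_d$ we also use the dissipation term of the monotonicity formula. Finally, a Harnack inequality at equal times, similar in form to Wang's \cite{W}, turns the modulus $\omega$ into an entropy bound of order $\omega^2$.

Exact H\"older exponents for measurable coefficients are classical for elliptic equations in the plane \cite{PS}. For parabolic equations, Kruzhkov \cite{Kz} proved that $\partial_xU$ has some H\"older exponent when $d=1$, and Silvestre \cite{S} showed that with matrix coefficients the exponent of $U$ can be arbitrarily small when $d=2$. Recent counterexamples to Sobolev estimates for $d=1$ are in \cite{DL}. To our knowledge, the optimal exponent had not been determined for \eqref{pde}, or for Nash's theorem \cite{N} on the line.

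Section~2 builds the extremal example. Section~3 proves the monotonicity formula and the regularity theorem. Section~4 deals with the entropy of two orbits, and Section~5 with intermediate asymptotics and with Nash's theorem. Throughout, $c$ and $C$ are positive constants depending only on $d$ and $K$, unless a subscript indicates a further dependence.

\section{The fundamental example: a two-phase self-similar diffusion}

Let $\sM_\beta$ and $\sT_\beta$ be Kummer's and Tricomi's functions with parameters $(-\beta/2,d/2)$. Both solve
\begin{equation}\label{kummer}
zw''+(d/2-z)\,w'+(\beta/2)\,w=0 .
\end{equation}
The first is entire, with $\sM_\beta(0)=1$. The second satisfies $\sT_\beta(z)\sim z^{\beta/2}$ at infinity, and this relation may be differentiated. The facts we use about them are in \cite[Chapter 13]{NIST}. Put $\beta_0=(2-d)_+$.

\begin{lmm}\label{zeros}
For $\beta_0<\beta\le2$ we have $\sM_\beta'<0<\sT_\beta'$ on $(0,\infty)$, and these two functions have unique positive zeros $z_1(\beta)$ and $z_2(\beta)$. The ratio $z_1/z_2$ is a decreasing bijection from $(\beta_0,2)$ onto $(1,\infty)$.
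\end{lmm}

\begin{proof}
For $\beta=2$ the functions are $1-2z/d$ and $z-d/2$, so that $z_1=z_2=d/2$. Let $\beta<2$. All Taylor coefficients of $\sM_\beta$ after the constant one are negative, which settles the claims about $\sM_\beta$. Next,
\[
\sT_\beta'(z)=\frac{\beta}{2\,\Gamma(1-\beta/2)}\int_0^\infty e^{-zu}u^{-\beta/2}(1+u)^{(d+\beta)/2-1}\,du>0 .
\]
As $z\to0$, $\sT_\beta(z)$ is equivalent to
\[
\frac{\Gamma(d/2-1)}{\Gamma(-\beta/2)}\,z^{1-d/2}\quad(d\ge3),\qquad
\frac{\log(1/z)}{\Gamma(-\beta/2)}\quad(d=2),\qquad
\frac{\sqrt\pi}{\Gamma((1-\beta)/2)}\quad(d=1).
\]
These quantities are negative, so $\sT_\beta$ has exactly one zero. Both zeros are simple, hence continuous in $\beta$.

If $w,\tilde w$ solve \eqref{kummer} with parameters $\beta<\tilde\beta$, then
\[
\big(z^{d/2}e^{-z}(w'\tilde w-w\tilde w')\big)'=\tfrac12(\tilde\beta-\beta)\,z^{d/2-1}e^{-z}w\tilde w .
\]
Integrate over $(0,z_1(\beta))$ for Kummer's functions and over $(z_2(\beta),\infty)$ for Tricomi's. In each case the signs show that $\tilde w$ cannot stay positive on the interval. Hence $z_1$ is strictly decreasing and $z_2$ is strictly increasing. Finally $\sT_{\beta_0}(z)=z^{\beta_0/2}>0$, so $z_2(\beta)\to0$ as $\beta\downarrow\beta_0$.
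\end{proof}

\begin{dfntn}
From now on, $\beta$ is the solution of \eqref{beta}, and $\gamma=d-2+\beta>0$.
\end{dfntn}

Let $R_*=2\sqrt{z_1(\beta)}$, so that $R_*>\sqrt{2d}$. Define on $\R^d$
\[
a_*(y)=\begin{cases}1,&|y|<R_*,\\K,&|y|\ge R_*,\end{cases}
\qquad
h(y)=\begin{cases}-\sM_\beta(|y|^2/4),&|y|<R_*,\\ b\,\sT_\beta\big(|y|^2/(4K)\big),&|y|\ge R_*.\end{cases}
\]
By \eqref{beta}, both pieces of $h$ vanish at $|y|=R_*$. We choose $b>0$ so that $h$ is $C^1$. We identify radial functions with functions of $\xi=|y|$. Then $h'>0$ for $\xi>0$, $h$ has the sign of $\xi-R_*$, and $|\nabla^jh|\le C(1+|y|)^{\beta-j}$ for $j\le2$. Set
\[
E(y)=\exp\Big(-\int_0^{|y|}\frac{\xi\,d\xi}{2a_*(\xi)}\Big),\qquad
Af=a_*\Delta f-\tfrac12\,y\cdot\nabla f=\frac{a_*}{E}\dv(E\nabla f).
\]
The operator $A$ is symmetric with respect to $\pi(dy)=(E/a_*)\,dy$, and
\begin{equation}\label{eigen}
Ah=-\tfrac\beta2\,h,\qquad Ay_i=-\tfrac12\,y_i .
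\end{equation}
Therefore $V_*(s,x)=s^{\beta/2}h(x/\sqrt s)$ satisfies
\begin{equation}\label{vstar}
\partial_sV_*+a_*(x/\sqrt s)\,\Delta V_*=0\quad\text{a.e.},\qquad V_*(0+,x)=c_*|x|^\beta,\quad c_*>0 .
\end{equation}
This function will limit the regularity from above. The next lemma produces from it the self-similar solution of Barenblatt's equation, which will give the matching bound from below.

\begin{lmm}\label{bar}
The function $\psi=E\,(y\cdot\nabla h-\beta h)$ is positive and $C^2$, and $\psi$ and $\nabla\psi$ have Gaussian decay. Moreover
\begin{equation}\label{lap}
\Delta\psi=\frac{\beta\gamma}{2}\,\frac{E}{a_*}\,h .
\end{equation}
If $\Psi(s,x)=s^{-\gamma/2}\psi(x/\sqrt s)$, then for every number $a\in[1,K]$,
\begin{equation}\label{super}
a\Delta\Psi-\partial_s\Psi=-\big|a-a_*(x/\sqrt s)\big|\,|\Delta\Psi| .
\end{equation}
\end{lmm}

\begin{proof}
The function $G=\xi h'-\beta h$ is continuous, and $G=2a_*\Delta h$ by \eqref{eigen}. For $\xi\ne R_*$,
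\[
G'=\xi h''+(1-\beta)h'=\xi\Delta h-\gamma h'=\frac{\xi}{2a_*}\,G-\gamma h' .
\]
Hence $\nabla\psi=-\gamma E\nabla h$. So $\psi$ is radially strictly decreasing, and it is positive because it tends to $0$ at infinity. Taking the divergence and using \eqref{eigen} gives \eqref{lap}. The right side of \eqref{lap} is continuous because $h(R_*)=0$, so the radial function $\psi$ is $C^2$. Next,
\[
-\tfrac12\,y\cdot\nabla\psi-\tfrac\gamma2\,\psi=\tfrac{\beta\gamma}2\,Eh=a_*\Delta\psi ,
\]
which says that $\partial_s\Psi=a_*\Delta\Psi$. By \eqref{lap}, $\Delta\Psi\le0$ where $a_*=1$ and $\Delta\Psi\ge0$ where $a_*=K$. This proves \eqref{super}.
\end{proof}

\section{The local regularity estimate for inhomogeneous isotropic equations}

\subsection{Notations}

We write $Q_r=(-r^2,0]\times B_r$. The space $W^{1,2}_2$ consists of the functions $U$ such that $U$, $\nabla U$, $\nabla^2U$ and $\partial_tU$ are square integrable. A \emph{strong solution} of \eqref{pde} is an element of this space that satisfies the equation almost everywhere. A \emph{regularization} of $a$ is a sequence of smooth admissible $a_n$, each with bounded derivatives, converging to $a$ almost everywhere.

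We need two standard energy estimates. If $V\in W^{1,2}_2((s,t)\times\R^d)$ and $V(s,\cdot)=0$, then $\iint\partial_tV\,\Delta V\le0$. Since $a\ge1$, it follows that
\begin{equation}\label{energy}
\|\Delta V\|_{L^2}\le\|\partial_tV-a\Delta V\|_{L^2},\qquad
\|\partial_tV\|_{L^2}\le(1+K)\|\partial_tV-a\Delta V\|_{L^2}.
\end{equation}
For a smooth solution of \eqref{pde} in $Q_6$, we have
\begin{equation}\label{cacc}
\|\nabla U\|_{L^2(Q_5)}+\|\Delta U\|_{L^2(Q_5)}\le C\|U\|_{L^2(Q_6)} .
\end{equation}
Indeed, let $\varphi$ be a cutoff equal to $1$ on $Q_5$. Multiplying \eqref{pde} by $\varphi^4\Delta U$, integrating by parts and using $|\partial_tU|\le K|\Delta U|$ gives $\iint\varphi^4(\Delta U)^2\le C\iint\varphi^2|\nabla U|^2$. Another integration by parts gives $\iint\varphi^2|\nabla U|^2\le2\iint\varphi^2|U\Delta U|+C\iint_{Q_6}U^2$. Young's inequality then yields \eqref{cacc}.

We fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $Q_4$, and equal to $0$ outside $Q_5$ and near its parabolic boundary.

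\subsection{The monotonicity formula}

In this subsection $a$ is smooth and $U$ is a smooth solution of \eqref{pde} in $Q_6$, with $\|U\|_{L^2(Q_6)}\le1$. Put $m=\Delta U$. Then $\partial_tm=\Delta(am)$. Since $m$ and $am$ have the same sign, Kato's inequality gives
\[
\partial_t|m|=\sgn(am)\,\Delta(am)\le\Delta(a|m|)
\]
in the sense of distributions. Test this against $\chi w$, where $w\ge0$ is $C^1$ in time and $C^2$ in space. By \eqref{cacc} we obtain, for $-9<t_0\le0$,
\begin{equation}\label{test}
\int(\chi w|m|)(t_0,x)\,dx\le\iint_{t\le t_0}\chi|m|\,(\partial_tw+a\Delta w)
+C\sup_{(Q_5\setminus Q_4)\cap\{t\le t_0\}}(w+|\nabla w|).
\end{equation}

\begin{lmm}\label{mono}
Let $(t_0,x_0)\in Q_3$ and $0<\rho\le1$. Write $s=\rho^2+t_0-t$ and $y=(x-x_0)/\sqrt s$. Then
\begin{gather}
\int_{B_\rho(x_0)}|m(t_0,x)|\,dx\le C\rho^\gamma,\label{morrey}\\
\iint_{Q_4\cap\{t\le t_0\}}s^{-\gamma/2-1}\,\frac{E(y)}{a_*(y)}\,|h(y)|\,|a-a_*(y)|\,|m|\,dx\,dt\le C .\label{dissip}
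\end{gather}
\end{lmm}

\begin{proof}
Take $w=\Psi(s,x-x_0)$ in \eqref{test}. On the set over which the supremum is taken, either $|x-x_0|\ge1$ or $s\ge7$, so the supremum is at most $C$. The left side is at least $\psi(1)\rho^{-\gamma}\int_{B_\rho(x_0)}|m(t_0,\cdot)|$. By \eqref{lap} and \eqref{super}, the double integral is at most $-\beta\gamma/2$ times the left side of \eqref{dissip}.
\end{proof}

\subsection{Local H\"older estimates}

\begin{thrm}\label{reg}
Let $a$ be admissible and let $U$ be a strong solution of \eqref{pde} in $Q_1$, with $\|U\|_{L^2(Q_1)}\le1$. Then $U$ has a continuous representative, and for every $0<r\le1/8$ there is $p\in\R^d$ such that
\begin{equation}\label{camp}
\sup_{Q_r}|U-U(0,0)-p\cdot x|\le Cr^\beta,\qquad r|p|\le C\omega(r).
\end{equation}
In particular $\osc_{Q_r}U\le C\omega(r)$. If $\beta>1$, then $\nabla U$ is continuous and $\osc_{Q_r}\nabla U\le Cr^{\beta-1}$.
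\end{thrm}

By translation and scaling, the same estimates hold around every point of $Q_1$.

\begin{proof}
After a dilation, $U$ is defined in $Q_8$ and $r\le1$. We may assume that $r$ is a power of $2$. In Steps 1 and 2 we work under the assumptions of Subsection 3.2.

\medskip\noindent\emph{Step 1: the estimate of order $\beta$.}
Let $\eta\in C_c^\infty(B_1)$ be a radial mollifier. Write $\eta_\rho=\rho^{-d}\eta(\cdot/\rho)$ and $U_\rho=\eta_\rho*U$, the convolution being in space. The function $\eta_{1/2}-\eta$ is radial with zero integral, so it equals $\Delta\zeta$ for some $\zeta\in C_c^\infty(B_1)$. Thus
\[
U_{\rho/2}-U_\rho=\rho^2\,\zeta_\rho*m,\qquad \partial_tU_\rho=\eta_\rho*(am).
\]
By \eqref{morrey} we have on $Q_3$, for $\rho\le1$ and $j\le2$,
\[
|\nabla^j(U_{\rho/2}-U_\rho)|\le C\rho^{\beta-j},\qquad|\partial_t\nabla^jU_\rho|\le C\rho^{\beta-2-j}.
\]
The second bound and $\|U\|_{L^2}\le1$ give $|\nabla^jU_1|\le C$ on $Q_3$. Summing over dyadic scales and using $0<\beta<2$, we get
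\begin{equation}\label{ur}
|U|\le C,\qquad|U-U_r|\le Cr^\beta,\qquad|\nabla^2U_r|+|\partial_tU_r|\le Cr^{\beta-2}\qquad\text{on }Q_3 .
\end{equation}
Taylor's formula now gives the first half of \eqref{camp} with $p=\nabla U_r(0,0)$. Moreover
\begin{equation}\label{crude}
|p|\le C\sum_{r\le2^{-i}\le1}2^{-i(\beta-1)},
\end{equation}
which is the second half when $\beta\ne1$. If $\beta>1$, we also have $|\nabla U-\nabla U_r|\le Cr^{\beta-1}$. Together with the bounds on $\nabla^2U_r$ and $\partial_t\nabla U_r$, this controls the oscillation of $\nabla U$.

\medskip\noindent\emph{Step 2: the slope when $\beta=1$.}
Now $\gamma/2+1=(d+1)/2$. Put $L=\log(e/r)$. Inequality \eqref{crude} gives $|p|\le CL$, and we must improve this to $C\sqrt L$. Let $V=\chi U$, $s=r^2-t$, and
\[
\ell(t)=s^{-1/2}\int y\,V(t,\sqrt s\,y)\,\pi(dy).
\]
By symmetry of $A$ and \eqref{eigen}, $\int y\,(A+\frac12)F\,d\pi=0$ for $F\in C_c^\infty$. Applying this to $F(y)=V(t,\sqrt s\,y)$, we find
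\[
\ell'(t)=s^{-(d+1)/2}\int y\,\frac{E(y)}{a_*(y)}\,\big(\partial_tV-a_*(y)\Delta V\big)\,dx,\qquad y=x/\sqrt s .
\]
The kernel in this integral is bounded on $Q_5\setminus Q_4$. By \eqref{cacc}, $\partial_tV$ and $\Delta V$ are bounded in $L^1$. Since $\ell(-25)=0$,
\begin{equation}\label{ell}
|\ell(0)|\le C+\iint_{Q_4}s^{-(d+1)/2}\,\frac{E(y)}{a_*(y)}\,|y|\,|a-a_*(y)|\,|m|\,dx\,dt .
\end{equation}
For $0<\eps\le1/2$, let $S=\{y:||y|-R_*|<\eps\}$. The function $h$ has a simple zero at $R_*$ and grows linearly, so $|y|\le C|h(y)|/\eps$ outside $S$. By \eqref{dissip}, the region $y\notin S$ contributes at most $C/\eps$ to \eqref{ell}.

To treat $S$, choose a smooth even convex function $k$ on $\R$ with $k(0)=0$, $|k'|\le1$, and $k''\ge1/(2\eps)$ on $[-\eps,\eps]$. Multiply $2\big(1-k(|y|-R_*)\big)$ by a fixed radial cutoff equal to $1$ for $||y|-R_*|\le1/2$ and to $0$ for $||y|-R_*|\ge1$. The product $\vartheta\ge0$ satisfies
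\[
\vartheta+|\nabla\vartheta|\le C,\qquad\Delta\vartheta\le C-\eps^{-1}\one_S .
\]
Taking $w=s^{-\gamma/2}\vartheta(y)$ and $t_0=0$ in \eqref{test}, we get
\[
\frac1\eps\iint_{y\in S}\chi\,s^{-\gamma/2-1}|m|\le C+C\iint_{|y|\le R_*+1}\chi\,s^{-\gamma/2-1}|m|\le C+C\int_{r^2}^1\frac{ds}s\le CL .
\]
Here we used \eqref{morrey} when $(R_*+1)\sqrt s\le1$, and \eqref{cacc} otherwise. Thus $|\ell(0)|\le C(1/\eps+\eps L)$, and the choice $\eps=1/(2\sqrt L)$ gives $|\ell(0)|\le C\sqrt L$.

It remains to compare $\ell(0)$ with $p$. With $c_0=\int y_1^2\,d\pi$,
\[
\ell(0)-c_0\,p=\frac1r\int y\,\big[V(0,ry)-U(0,0)-r\,p\cdot y\big]\,\pi(dy).
\]
For $|y|\le1/r$, the bracket is at most $Cr(1+|y|^2)$ in absolute value, by \eqref{ur}. The region $|y|>1/r$ contributes at most $C$, because $\pi$ has a Gaussian tail, $\|V(0,\cdot)\|_{L^1}\le\|\partial_tV\|_{L^1}\le C$, and $|p|\le CL$. Hence $|p|\le C\sqrt L$.

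\medskip\noindent\emph{Step 3: measurable coefficients.}
Let $U$ be a strong solution in $Q_8$. Let $V$ be its product with a cutoff equal to $1$ on $Q_7$ and to $0$ near the parabolic boundary of $Q_8$. Then $f=\partial_tV-a\Delta V$ is in $L^2$ and vanishes on $Q_7$. Take a regularization $a_n$, and functions $f_n\in C_c^\infty$ that vanish on $Q_6$ and tend to $f$ in $L^2$. Let $V_n$ solve $\partial_tV_n-a_n\Delta V_n=f_n$ in $\R^d$, with $V_n(-64,\cdot)=0$. Then
\[
(\partial_t-a_n\Delta)(V_n-V)=f_n-f+(a_n-a)\Delta V\longrightarrow0\quad\text{in }L^2 .
\]
By \eqref{energy}, $V_n\to U$ in $L^2(Q_6)$. Steps 1 and 2, applied around each point of $Q_6$, show that the $V_n$ are locally bounded and equicontinuous, and so are their gradients if $\beta>1$. The convergence is therefore locally uniform, and the estimates pass to the limit.
\end{proof}

\begin{rmrk}\label{sharp}
The order $r^\beta$ in \eqref{camp} is optimal for every $d$ and $K$. Let $U_*(t,x)=V_*(-t,x)$. Its derivatives $\partial_tU_*$ and $\nabla^2U_*$ are $O\big((|x|+\sqrt{-t})^{\beta-2}\big)$, which is square integrable on $Q_1$ because $2\beta+d>2$. By \eqref{vstar}, $U_*$ is a strong solution of \eqref{pde} with $U_*(0,x)=c_*|x|^\beta$. Its coefficient is $K$ where $U_*>0$ and $1$ where $U_*<0$. Hence $\beta$ is also the exact regularity exponent for strong solutions of the autonomous two-phase equation
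\[
\partial_t\big(K^{-1}U^+-U^-\big)=\Delta U .
\]
The optimality of $\omega$ when $\beta=1$ is shown in Remark~\ref{sharplog}.
\end{rmrk}

\section{The relative entropy of two orbits}

\subsection{The semigroup}

We first say what the orbits of \eqref{fp} are when $a$ is only measurable. Let $f\in C_c^\infty(\R^d)$. By \eqref{energy} and the method of continuity, the problem $\partial_sv+a\Delta v=0$, $v(t,\cdot)=f$, has a unique solution in $W^{1,2}_2((0,t)\times\R^d)$. Let $P^n_{s,t}$ be the semigroups of a regularization of $a$. As in Step 3, $P^n_{s,t}f(x)\to v(s,x)$ locally uniformly on $[0,t)\times\R^d$.

The corresponding processes are martingales. By the exponential martingale inequality they satisfy
\begin{equation}\label{exit}
\mathbb P\Big(\sup_{s\le u\le s+\tau}|X_u-X_s|\ge R\Big)\le2d\,e^{-c_1R^2/\tau},\qquad c_1=\frac1{4dK},
\end{equation}
and their laws are tight. The kernels $P^n_{s,t}(x,\cdot)$ thus converge weakly to Markov kernels $P_{s,t}(x,\cdot)$, which do not depend on the regularization. An \emph{orbit} is a family $\mu_t=\mu_0P_{0,t}$.

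By Krylov's estimate, the limiting process is a weak solution of \eqref{fp}. It satisfies It\^o's formula for functions whose weak derivatives $\partial_t$ and $\nabla^2$ are locally bounded \cite[Chapter 2, \S\S6 and 10]{K80}.

\subsection{The ratio of two orbits}

\begin{lmm}\label{harnack}
Let $a$ be admissible and smooth, with bounded derivatives. Let $v(s,x)=P_{s,1}f(x)$, where $f$ is continuous, $0\le f\le1$ and $f\not\equiv0$. Put $v_0=v(0,0)$ and $M(\rho)=\sup_{[0,\rho^2]\times\bar B_\rho}v$. There are $\theta,\kappa>0$, depending only on $d$ and $K$, such that
\begin{align}
M(\rho)&\le C\,v_0^{\,1-C\rho^\kappa}&&(0<\rho\le1/2),\label{near}\\
v(0,x)&\le Ce^{C|x|^2}v_0^{\,\theta}&&(x\in\R^d).\label{far}
\end{align}
\end{lmm}

\begin{proof}
The Harnack inequality of \cite{KS} gives $v(s+\tau,x')\le Cv(s,x)$ when $|x-x'|^2\le\tau$ and $s+\tau\le1/2$. Chaining it along a segment, we get
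\begin{equation}\label{chain}
v(s,x)\le v_0\,e^{C_1(1+|x|^2/s)}\qquad(0<s\le1/2).
\end{equation}
Let $\rho\le1/4$, $N\ge1$ and $(s,x)\in[0,\rho^2]\times\bar B_\rho$. If $s\ge\rho^2/N$, apply \eqref{chain} directly. Otherwise, run the process from $(s,x)$ until time $\rho^2/N$ or until it leaves $B_{2\rho}$. By optional stopping, \eqref{exit} and \eqref{chain},
\[
M(\rho)\le e^{5C_1N}v_0+2d\,e^{-c_1N}M(2\rho).
\]
Choose $N=1+(5C_1+c_1)^{-1}\log(M(2\rho)/v_0)$. With $\theta=c_1/(5C_1+c_1)$, this gives
\[
M(\rho)/v_0\le C\big(M(2\rho)/v_0\big)^{1-\theta}.
\]
Iterating from $M(1/2)\le1$ proves \eqref{near}, with $2^{-\kappa}=1-\theta$.

Similarly, running the process from $(0,x)$ until time $1/2$ gives, for all $R\ge0$,
\[
v(0,x)\le v_0\,e^{C_1(1+4|x|^2+4R^2)}+2d\,e^{-2c_1R^2}.
\]
The choice $R^2=(5C_1+c_1)^{-1}\log(1/v_0)$ proves \eqref{far}.
\end{proof}

\begin{prpstn}\label{ratio}
For each $q\in[1,\infty)$ there are $r_q\in(0,1/2]$ and $C_q$, depending only on $d,K,q$, with the following property. Let $a$ be admissible, let $\nu_0=\delta_{x_0}$, let $\mu_0$ be supported in $\bar B_R(x_0)$, and suppose that $r=R/\sqrt t\le r_q$. Then $\mu_t\ll\nu_t$, and $g_t=d\mu_t/d\nu_t-1$ satisfies
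\[
\|g_t\|_{L^q(\nu_t)}\le C_q\,\omega(r).
\]
If $x_0$ is the barycenter of $\mu_0$, then $\omega(r)$ may be replaced by $r^\beta$.
\end{prpstn}

\begin{proof}
By scaling and translation we take $t=1$ and $x_0=0$. Let $\sigma(r)$ denote $\omega(r)$ in the general case and $r^\beta$ in the centered case. In both cases $\sigma(r)\ge r^2$, and $\sigma(r/\rho)\le\rho^{-2}\sigma(r)$ for $r\le\rho\le1$.

Let $a$, $f$ and $v$ be as in Lemma~\ref{harnack}, and set
\[
D=\Big|\int f\,d\mu_1-\int f\,d\nu_1\Big|=\Big|\int\big(v(0,x)-v_0\big)\,\mu_0(dx)\Big|,\qquad
\rho=\tfrac12\big(\log(e/v_0)\big)^{-1/\kappa}.
\]
By \eqref{near}, $M(\rho)\le Cv_0$. If $r\le\rho/8$, apply Theorem~\ref{reg} to $v(-\rho^2t,\rho x)$. The linear term in \eqref{camp} has zero integral in the centered case, so in both cases
\[
D\le C\sigma(r/\rho)\,v_0\le C\rho^{-2}\sigma(r)\,v_0 .
\]
If $\rho/8<r\le1/2$, then $D\le M(r)\le Cv_0^{1-Cr^\kappa}$, while $1\le64\rho^{-2}\sigma(r)$. Thus for every $r\le1/2$,
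\[
D\le C\sigma(r)\big(\log(e/v_0)\big)^{2/\kappa}\,v_0^{\,1-Cr^\kappa}.
\]
Choose $r_q$ so that $Cr_q^\kappa\le1/(4q)$. For $r\le r_q$ we obtain
\begin{equation}\label{weak}
\Big|\int f\,d\mu_1-\int f\,d\nu_1\Big|\le C_q\,\sigma(r)\Big(\int f\,d\nu_1\Big)^{1-1/(2q)} .
\end{equation}
By weak convergence, \eqref{weak} holds for every admissible $a$. By approximation in $L^1(\mu_1+\nu_1)$, it holds for every Borel $f$ with values in $[0,1]$. In particular $\mu_1\ll\nu_1$. Taking for $f$ the indicator of $\{\pm g_1>\lambda\}$ gives
\[
\nu_1(\pm g_1>\lambda)\le\big(C_q\,\sigma(r)/\lambda\big)^{2q},
\]
and integration in $\lambda$ gives the $L^q$ bound.
\end{proof}

The proposition also serves to prove lower bounds. H\"older's inequality gives $\|g\|_2^3\le\|g\|_1\|g\|_4^2$, so by \eqref{pinsker},
\begin{equation}\label{lower}
\sqrt{2H(\mu_t|\nu_t)}\ge\|g_t\|_1\ge\|g_t\|_2^3\,/\,\|g_t\|_4^2 .
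\end{equation}
Here and below, the norms of $g_t$ are taken with respect to $\nu_t$.

\subsection{The optimal rate}

\begin{thrm}\label{ent}
Let $\Omega$ be given by \eqref{moduli}.
\begin{enumerate}
\item[(i)] For every admissible $a$, all initial laws with $W_2(\mu_0,\nu_0)<\infty$, and all $t>0$,
\[
H(\mu_t|\nu_t)\le C\,\Omega\Big(\frac{W_2^2(\mu_0,\nu_0)}t\Big).
\]
\item[(ii)] Let $\mu_0=\delta_x$ and $\nu_0=\delta_{x'}$, with $x\neq x'$. For every $T\ge C|x-x'|^2$ there is an admissible $a$ such that
\[
H(\mu_T|\nu_T)\ge c\,\Omega\Big(\frac{|x-x'|^2}T\Big).
\]
If $K\ne K_d$, the same $a$ works for all such $T$.
\end{enumerate}
\end{thrm}

\begin{proof}
(i) The function $\Omega$ is concave and $H$ is jointly convex. Integrating over an optimal coupling reduces the claim to Dirac masses, and we may take $t=1$, $\mu_0=\delta_x$ and $\nu_0=\delta_0$. If $|x|\le r_2$, then \eqref{pinsker} and Proposition~\ref{ratio} give $H\le C\omega(|x|)^2\le C\Omega(|x|^2)$.

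Suppose that $|x|>r_2$. Like \eqref{weak}, inequality \eqref{far} extends to admissible $a$ and Borel $f$. So $\mu_1\ll\nu_1$. The set $\{\log(d\mu_1/d\nu_1)>\lambda\}$ has $\nu_1$-measure at most $e^{-\lambda}$, hence $\mu_1$-measure at most $\min(1,Ce^{C|x|^2-\theta\lambda})$. Integrating over $\lambda>0$ gives $H\le C(1+|x|^2)\le C\Omega(|x|^2)$.

\medskip
(ii) We may take $x=e_1$ and $x'=0$. If $K<K_d$, the choice $a=1$ gives $H=1/(4T)$. In the other two cases, by \eqref{lower} and Proposition~\ref{ratio} with $q=4$, it suffices to find $a$ such that
\begin{equation}\label{goal}
\|g_T\|_2\ge c\,\omega(T^{-1/2}).
\end{equation}
We shall use the following consequence of \eqref{exit} and the Cauchy--Schwarz inequality. If $|F(y)|\le C(1+|y|)^2$, then
\begin{equation}\label{pair}
\Big|\int F(x/\sqrt t)\,d(\mu_t-\nu_t)\Big|\le C\|g_t\|_2 .
\end{equation}

\emph{The case $K>K_d$.} Take $a(t,x)=a_*(x/\sqrt t)$. Apply It\^o's formula to $V_*$ on $[s,t]$ and let $s\downarrow0$. By \eqref{vstar}, every orbit with compactly supported initial law satisfies
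\begin{equation}\label{moment}
t^{\beta/2}\int h(x/\sqrt t)\,d\mu_t=c_*\int|x|^\beta\,d\mu_0 .
\end{equation}
This identity holds for every value of $K$. Together with \eqref{pair}, it gives $\|g_T\|_2\ge cT^{-\beta/2}$, which is \eqref{goal}.

\emph{The case $K=K_d$.} Now $h$ and $y_1$ have the same eigenvalue in \eqref{eigen}. We exploit this resonance by moving the center of $a_*$. Let
\[
c_2=\int_0^\infty\xi^d\,h'\,\frac E{a_*}\,d\xi\Big/\int_0^\infty\xi^{d+1}\frac E{a_*}\,d\xi>0 ,
\]
and define $k$ by $k(0)=0$ and
\[
\xi^{d+1}E(\xi)\,k'(\xi)=\int_0^\xi u^{d+1}\frac{E(u)}{a_*(u)}\Big(c_2-\frac{h'(u)}u\Big)du .
\]
The function $h'(u)/u$ is bounded, and the last integral tends to $0$ as $\xi\to\infty$. Hence $k'=O(\xi)$ at the origin and $k'=O(1/\xi)$ at infinity. So $h_1(y)=y_1k(|y|)$ has locally bounded second derivatives, and $|h_1|+|\nabla h_1|\le C(1+|y|)^2$. A direct computation gives
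\[
(A+\tfrac12)h_1=y_1\,\frac{a_*}{\xi^{d+1}E}\,\big(\xi^{d+1}Ek'\big)'=c_2\,y_1-\partial_1h .
\]
For $0<\eps\le1$, set
\[
y=\frac x{\sqrt t}+2\eps e_1,\qquad a(t,x)=a_*(y),\qquad w(t,x)=\sqrt t\,(h+\eps h_1)(y).
\]
Then
\[
(\partial_t+a\Delta)w=t^{-1/2}\big(A+\tfrac12+\eps\partial_1\big)(h+\eps h_1)=t^{-1/2}\big(c_2\,\eps\,y_1+\eps^2\,\partial_1h_1\big).
\]
Since the process is a martingale, $\int y_1\,d(\mu_t-\nu_t)=t^{-1/2}$. For $t\ge t_1:=r_4^{-2}$, Proposition~\ref{ratio} gives $\|g_t\|_2\le C\sqrt{(\log t)/t}$. It\^o's formula on $[t_1,T]$ and \eqref{pair} therefore yield
\begin{align*}
C\sqrt T\,\|g_T\|_2\ \ge\int w(T,\cdot)\,d(\mu_T-\nu_T)
&\ge-C+\int_{t_1}^T\Big(c_2\eps-C\eps^2\sqrt{\log t}\Big)\frac{dt}t\\
&\ge c_2\,\eps\log T-C\eps^2(\log T)^{3/2}-C .
\end{align*}
Take $\eps=\delta/\sqrt{\log T}$, with $\delta>0$ small and depending only on $d$. For large $T$ the right side is at least $c\sqrt{\log T}$, and \eqref{goal} follows.
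\end{proof}

\begin{rmrk}\label{sharplog}
When $K=K_d$, the proof and \eqref{lower} give $\|g_T\|_1\ge c\,\omega(r)$, where $r=T^{-1/2}$. So there is $f\in C_c^\infty$ with $|f|\le1$ such that $U(t,x)=P_{-Tt,T}f(\sqrt T\,x)$ satisfies $|U(0,re_1)-U(0,0)|\ge c\,\omega(r)$. This $U$ is a strong solution in $Q_1$, bounded by $1$. Thus the modulus $r\sqrt{\log(e/r)}$ in Theorem~\ref{reg} is optimal.
\end{rmrk}

\begin{rmrk}
An Ornstein--Uhlenbeck drift $-\lambda(t)X_t\,dt$, with $\lambda$ locally integrable, may be added to \eqref{fp}. It is removed by the dilation $x\mapsto x\exp\int_0^t\lambda$ and the clock $\tau(t)=\int_0^t\exp\big(2\int_0^s\lambda\big)ds$. Theorem~\ref{ent} then holds with $\tau(t)$ in place of $t$. For constant $\lambda>0$ and $K>K_d$, the worst decay is $e^{-2\beta\lambda t}$ instead of $e^{-2\lambda t}$.
\end{rmrk}

\section{Applications to intermediate asymptotics and to Nash's theorem}

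By Theorem~\ref{ent}, every orbit with a finite second moment approaches any fundamental solution in relative entropy. For the heat equation, placing the source at the barycenter improves the rate from $t^{-1}$ to $t^{-2}$. For measurable coefficients the exponent $2$ becomes $\beta$, in all three regimes.

\begin{thrm}\label{asy}
Let $\mu_0$ have barycenter $x_0$ and support in $\bar B_R(x_0)$. For every admissible $a$,
\[
H\big(\mu_t\,\big|\,P_{0,t}(x_0,\cdot)\big)\le C\,(R^2/t)^{\beta}\qquad\text{for }t\ge CR^2 .
\]
If $\mu_0\ne\delta_{x_0}$ and $a(t,x)=a_*\big((x-x_0)/\sqrt t\big)$, then
\[
\liminf_{t\to\infty}\ t^\beta\,H\big(\mu_t\,\big|\,P_{0,t}(x_0,\cdot)\big)>0 .
\]
\end{thrm}

\begin{proof}
Take $x_0=0$. The centered case of Proposition~\ref{ratio} gives $\|g_t\|_2\le\|g_t\|_4\le C(R^2/t)^{\beta/2}$, and the upper bound follows from \eqref{pinsker}. For the stated coefficient, \eqref{moment} and \eqref{pair} give $\|g_t\|_2\ge c\,t^{-\beta/2}\int|x|^\beta d\mu_0$. We conclude by \eqref{lower}.
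\end{proof}

We end with the equation in divergence form on the line,
\begin{equation}\label{div}
\partial_tu=\partial_x\big(a(t,x)\,\partial_xu\big).
\end{equation}
Its orbits are defined by Aronson's fundamental solution \cite{Ar}.

\begin{crllr}\label{nash}
Let $d=1$, let $a$ be admissible, and put $\alpha=\beta(1,K)-1\in(0,1)$.
\begin{enumerate}
\item[(i)] Every weak solution of \eqref{div} with $u,\partial_xu\in L^2(Q_2)$ satisfies
\[
\osc_{Q_r}u\le Cr^\alpha\|u\|_{L^2(Q_2)}\qquad(0<r\le1/8).
\]
\item[(ii)] Any two orbits of \eqref{div} satisfy $H(\mu_t|\nu_t)\le C(z^\alpha+z)$, where $z=W_2^2(\mu_0,\nu_0)/t$.
\end{enumerate}
Neither statement holds for all admissible $a$ with an exponent larger than $\alpha$.
\end{crllr}

\begin{proof}
(i) By \eqref{div}, there is a function $U$ with zero mean on $Q_1$ such that $\partial_xU=u$ and $\partial_tU=a\,\partial_xu$. It is a strong solution of \eqref{pde}. The inequalities of Poincar\'e and Caccioppoli give $\|U\|_{L^2(Q_1)}\le C\|u\|_{L^2(Q_2)}$, and the last assertion of Theorem~\ref{reg} applies. The exponent is attained by $u=\partial_xU_*$ from Remark~\ref{sharp}, for which $u(0,x)=\beta c_*\sgn(x)|x|^\alpha$.

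(ii) The proofs of Lemma~\ref{harnack}, Proposition~\ref{ratio} and Theorem~\ref{ent}(i) use the equation only through \eqref{exit}, \eqref{chain} and the modulus of continuity. For \eqref{div}, the first follows, with other constants, from Aronson's Gaussian upper bound \cite{Ar} and the strong Markov property. The second follows from Moser's Harnack inequality \cite{Mo}. The modulus is $r^\alpha$, by (i). Those proofs thus give $\|g_t\|_q\le C_qr^\alpha$ for small $r$, and the stated entropy bound.

For optimality, take $a=a_*(x/\sqrt t)$, $\mu_0=\delta_1$ and $\nu_0=\delta_0$. By \eqref{vstar}, $v=\partial_xV_*$ is a weak solution of $\partial_tv+\partial_x(a\,\partial_xv)=0$ with sublinear growth. By the uniqueness theorem of \cite{Ar}, its integral is constant along each of the two orbits. Hence
\[
t^{\alpha/2}\int(\partial_yh)(x/\sqrt t)\,d(\mu_t-\nu_t)=\beta c_* .
\]
As before, \eqref{pair} and \eqref{lower} give $H(\mu_t|\nu_t)\ge c\,t^{-\alpha}$ for large $t$.
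\end{proof}

Since $\alpha=\gamma$ when $d=1$, the optimal exponent in Nash's theorem on the line is Barenblatt's anomalous exponent itself.

\end{document}
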